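# Convergence of Unforced Dahl-Type Hysteretic Oscillators with Analytic Potentials First Fails at Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milehins and Marghitu proved that every free motion of a 1-DOF oscillator with a monotone spring and a Duhem-type hysteretic element converges to an equilibrium point. This article asks how far that conclusion extends when monotonicity is replaced by analyticity of the potential, a hypothesis that suffices for bounded, viscously damped motions in every dimension. Each coordinate is assumed to carry a constant mass, a Dahl element, and an optional linear dashpot. It is shown that every bounded solution converges if there are at most two degrees of freedom. For three degrees of freedom, an explicit polynomial potential of degree six admits, without dashpots, a bounded solution whose velocity tends to zero while one coordinate behaves like $\cos(\frac12\log\log t)$. After the addition of a suitable quadratic damping force, an open set of initial conditions produces this behavior.

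## I. Introduction

Duhem models describe hysteresis by an internal variable that is driven by the rate of the input. In Ref. [1], Milehins and Marghitu studied the oscillator

$$
\dot x=v,\qquad \dot z=v+f_1(z)g_1(v)+f_2(z)g_2(v),\qquad \dot v=-h_1(x)-h_2(z)-c(x,z,v), \tag{1}
$$

where $h_1,h_2$ are increasing homeomorphisms, $vc\ge0$, and $f_1,f_2,g_1,g_2$ obey sign conditions. Extending a result on the Bouc–Wen model [2], they proved that each solution converges to a single equilibrium point, although the equilibria form a continuum. They proposed N-DOF oscillators as a subject for future work.

The choice $f_2(z)=-f_1(z)=\beta z$, $g_1(v)=\max(v,0)$, $g_2(v)=\min(v,0)$ satisfies their conditions and gives the Dahl element [3]. This article considers $N$ such oscillators coupled through a potential $U\in C^2(\mathbb R^N)$:

$$
\begin{cases}
\dot x_i=v_i\\
\dot z_i=v_i-\beta_i|v_i|z_i\\
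m_i\dot v_i=-\partial_iU(x)-z_i-b_iv_i
\end{cases}
\qquad i=1,\dots,N. \tag{2}
$$

Here, $m_i,\beta_i>0$ and $b_i\ge0$. No convexity is assumed. The following statements are proved:

- If $N=1$, every bounded solution converges (Proposition II.4).
- If $N=2$ and $U$ is real analytic, every bounded solution converges (Theorem III.5).
- If $N=3$, a bounded solution can fail to converge for a polynomial $U$ (Theorem IV.4).

The two positive statements allow more general springs than Ref. [1], but they are restricted to Dahl elements and linear dashpots. The third shows that analyticity cannot replace monotonicity in an N-DOF version of the theorem of Ref. [1].

The closest earlier results concern damping without memory. Using the inequality of Łojasiewicz [4], Haraux and Jendoubi [5] proved that bounded solutions of $\ddot x+\dot x+\nabla U(x)=0$ converge for analytic $U$ in every dimension. Chergui [6] treated certain weaker nonlinear damping laws. The classical nonconvergent examples use potentials that are not analytic; see Ref. [7]. The drift of Dahl and Bouc–Wen elements under small vibrations is well known in engineering [8], [9]. In the example below, the decaying vibration of the system itself sustains this drift and reverses its direction infinitely often.

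The article has the following structure:

- Section II establishes properties that hold for every $N$ and settles $N=1$.
- Section III proves convergence for $N=2$.
- Section IV constructs the example for $N=3$.
- Section V states conclusions and open questions.
- Appendix A contains conventions and auxiliary results.

## II. Boundedness and Limit Sets

The right-hand side of Eq. (2) is locally Lipschitz, so solutions exist locally and are unique. As in Ref. [1], consider the energy and its derivative:

$$
\mathcal V=U(x)+\tfrac12\sum_i\left(z_i^2+m_iv_i^2\right),\qquad
\dot{\mathcal V}=-\sum_i\left(\beta_i|v_i|z_i^2+b_iv_i^2\right). \tag{3}
$$

If $U$ is radially unbounded, all solutions are therefore bounded and defined on $[0,\infty)$.

Fix a bounded solution on $[0,\infty)$. Denote the positive limit set of $x$ by $\Omega$; it is nonempty, compact, and connected. Define

$$
w=\dot v,\qquad A=\sqrt{|v|^2+|w|^2},\qquad D(t)=\mathcal V(t)-\mathcal V(t+1),\qquad \mathcal V_\infty=\lim_{t\to\infty}\mathcal V(t).
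$$

The last line of Eq. (2) gives $z=-\nabla U(x)+O(A)$. Differentiating that line gives

$$
m_i\dot w_i+b_iw_i+v_i+(\nabla^2U(x)\,v)_i-\beta_iz_i|v_i|=0. \tag{4}
$$

**Lemma II.1.** *The following statements hold, with constants independent of $t\ge0$:*

1. *$A\asymp A(t)$ on $[t,t+1]$.*
2. *For some $i$, $|v_i|\ge cA(t)$ on an interval $J\subseteq[t,t+1]$ of length $c$.*
3. *$D(t)\ge cA(t)^3$.*

*Proof.* By Eq. (4), $|(\dot v,\dot w)|\le CA$, so Gronwall's inequality gives the first statement.

Taylor's formula gives $A(t)\le3s^{-1}\max_{[t,t+1]}|v|+CsA(t)$ for $0<s\le1$. A small fixed $s$ yields $\max_{[t,t+1]}|v|\ge cA(t)$. Since $|\dot v|\le CA(t)$, the second statement follows.

Suppose that $|z_i|\le1/(2\beta_i)$ on $J$. Then $|\dot z_i|\ge|v_i|/2$ on $J$, and hence $\max_J|z_i|\ge cA(t)$. In the opposite case, the same bound holds because $A$ is bounded. Since $|\dot z_i|\le CA(t)$, both $|z_i|$ and $|v_i|$ are at least $cA(t)$ on an interval of fixed length. Eq. (3) gives the third statement. ∎

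**Proposition II.2.** *$A\to0$, $A^3$ is integrable, and $z$ has a limit $z^\infty$. On $\Omega$, $\nabla U=-z^\infty$ and $U=\mathcal V_\infty-\frac12|z^\infty|^2$.*

*Proof.* The function $D$ is integrable and tends to zero, so Lemma II.1 gives the first two claims. Next, $|\frac{d}{dt}z_i^3|\le C|v_i|z_i^2$, which is integrable by Eq. (3). Thus, $z_i$ converges. The last claims follow by passing to the limit in $z=-\nabla U+O(A)$ and in the definition of $\mathcal V$. ∎

Consequently, the solution converges to an equilibrium point if and only if $\Omega$ is a single point. Define

$$
q_i(t)=x_i-z_i+z_i^\infty+\tfrac12\beta_im_iv_i|v_i|-\beta_i\int_t^\infty b_iv_i|v_i|\,ds.
$$

The integral converges by Eq. (3).

**Lemma II.3.** *$q-x\to0$, and*

$$
\dot q_i=-\beta_i|v_i|\,\partial_iU(x). \tag{5}
$$

*Proof.* The limit follows from Proposition II.2. Differentiation gives $\dot q_i=\beta_i|v_i|(z_i+m_iw_i+b_iv_i)$, which is Eq. (5). ∎

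**Proposition II.4.** *If $N=1$, every bounded solution converges to an equilibrium point.*

*Proof.* Otherwise, $\Omega$ is a nondegenerate interval on which $U$ is constant. Fix a nondegenerate closed interval $I$ in its interior. By Lemma II.3, $\dot q=0$ at every sufficiently late time at which $q\in I$. However, $q$ must cross $I$ infinitely often. ∎

## III. Convergence for Two Degrees of Freedom

Throughout this section, $N=2$ and $U$ is real analytic on a convex open set $\mathcal O\supseteq\Omega$. **Suppose, for a contradiction, that $\Omega$ is not a single point.** Subtract a constant so that $U=0$ on $\Omega$. Translations of $x$, exchange of the indices, and the reflections $(x_i,z_i,v_i)\mapsto-(x_i,z_i,v_i)$ preserve the form of Eq. (2) and will be used freely.

**Lemma III.1.** *No point $x^*\in\Omega$ has a neighborhood in which one of the following conditions holds:*

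*(a) $|\partial_1U|\asymp|\partial_2U|$.*

*(b) $x_2^*=0$, $|x_2|\le C|\partial_2U|$, and $\partial_1U=x_2^l\psi$, where $l\ge2$ is an integer, $\psi$ is analytic, and $\psi(x^*)\ne0$.*

*Proof.* Suppose that $x^*$ is such a point. In case (b), shrink the neighborhood so that $|\partial_1U|\le|\partial_2U|$ and $|\partial_1\partial_2U|\asymp|x_2|^{l-1}$.

Let $B$ be a small ball centered at $x^*$, and let $t$ be large with $q(t)\in B$. Write $A=A(t)$, $D=D(t)$, and $G=|\nabla U(x(t))|$. Unmarked integrals are taken over $[t,t+1]$. It will first be shown that

$$
(G+A)\int|\dot q|\le CD. \tag{6}
$$

On $[t,t+1]$, both $x$ and $\nabla U(x)$ vary by $O(A)$. Fix a large constant $K$. If $G\le KA$, the left side of Eq. (6) is $O(A^3)$, and Lemma II.1 applies. Suppose, therefore, that $G>KA$.

In case (a), $|z_i|\asymp|\partial_iU|\asymp G$ for both indices. Thus, $D\ge cG^2\int|v|\ge cG\int|\dot q|$.

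In case (b), the same argument gives $D\ge cG^2\int|v_2|\ge cG\int|\dot q_2|$. Put $y=|x_2(t)|$. If $y\le KA$, then $\int|\dot q_1|\le CA^3\le CD$, which suffices because $G$ is bounded. If $y>KA$, then $|x_2|\asymp y$ on $[t,t+1]$, and

$$
y^{l-1}A\le C\int|v_2|. \tag{7}
$$

Indeed, this is immediate if the index in Lemma II.1 is $2$. If the index is $1$, then $v_1\,\partial_1\partial_2U$ has constant sign on $J$ and modulus at least $cy^{l-1}A$. Multiply Eq. (4) with $i=2$ by a translate of a fixed nonnegative smooth bump function supported in $J$. After integration by parts, all other terms are $O(\int|v_2|)$, which proves Eq. (7). Therefore, $\int|\dot q_1|\le Cy^lA\le CG\int|v_2|$, and Eq. (6) follows.

The rest is the finite-length argument of Łojasiewicz. Put $e=\mathcal V-\mathcal V_\infty$, which is positive because the solution is not constant. There exists $\vartheta\in[\frac12,1)$ such that $e(t)^\vartheta\le C(G+A)$. If $z^\infty\ne0$, this holds because $G\ge c$. Otherwise, it follows from $e\le|U|+C(G+A)^2$ and Fact A.1. By Eq. (6),

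$$
\int|\dot q|\le C\,\frac{e(t)-e(t+1)}{e(t)^\vartheta}\le C'\left(e(t)^{1-\vartheta}-e(t+1)^{1-\vartheta}\right).
$$

Choose a large $t_0$ such that $|q(t_0)-x^*|+C'e(t_0)^{1-\vartheta}$ is smaller than the radius of $B$. By induction, $q(t_0+k)\in B$ for all integers $k\ge0$, and $q$ has finite length. Thus, $\Omega$ is a point, which is a contradiction. ∎

A horizontal or vertical line $\ell$ that meets $\Omega$ will be called *flat* if $U$, $\nabla U$, and $\nabla^2U$ vanish on $\ell\cap\mathcal O$.

**Lemma III.2.** *The flat lines cover a dense subset of $\Omega$. Consequently, $z^\infty=0$, and $\nabla^2U$, $\partial_1^2\partial_2U$, and $\partial_1\partial_2^2U$ vanish on $\Omega$.*

*Proof.* By Lemma II.3, $U\not\equiv0$ on $\mathcal O$. Apply Fact A.2 to the zero set of $U$. On an arc that is not a horizontal or vertical segment, the tangent is oblique outside a countable set. Condition (a) holds near each point with an oblique tangent. Such an arc therefore contains only countably many points of $\Omega$.

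Consider a horizontal arc that contains uncountably many points of $\Omega$, and translate it into $\ell=\{x_2=0\}$. By analyticity, $U=0$ and $\nabla U=-z^\infty$ on the interval $\ell\cap\mathcal O$. Thus, $\partial_1U$, $\partial_1^2U$, and $\partial_1\partial_2U$ vanish there. Since $x_1$ does not converge, Lemma II.3 gives $\partial_1U\not\equiv0$. Hence,

$$
\partial_1U=x_2^l\psi,\qquad l\ge2,\qquad \psi\text{ analytic},\qquad\psi(\cdot,0)\not\equiv0. \tag{8}
$$

If $\ell$ were not flat, then $\partial_2U$ or $\partial_2^2U$ would be nonzero outside a countable subset of $\ell\cap\mathcal O$. Condition (b) would then hold at a point of $\Omega$. Therefore, $\ell$ is flat. Vertical arcs are treated in the same way.

Thus, the flat lines cover all but countably many points of $\Omega$. Every nonempty relatively open subset of the connected set $\Omega$ is uncountable, which proves density. The listed derivatives and $\nabla U$ vanish on flat lines, and hence on $\Omega$. ∎

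**Lemma III.3.** *For large $t$, there is a $C^1$ function $\hat A\asymp A$ such that $d\hat A/dt\le-c\hat A^2$.*

*Proof.* Define

$$
\mathcal H=\tfrac12\sum_i\left(m_iw_i^2+v_i^2-\beta_iz_iv_i|v_i|\right)+\tfrac12\langle v,\nabla^2U(x)v\rangle.
$$

By Eq. (4) and Lemma III.2, $m_i\dot w_i=-v_i-b_iw_i+o(A)$ and

$$
\dot{\mathcal H}=\sum_i\left(-b_iw_i^2-\tfrac12\beta_i|v_i|^3+\tfrac12(\partial_i^3U)v_i^3\right)+o(A^3).
$$

Up to errors $O(b_i|w_i|A^2)+o(A^3)$,

$$
\tfrac{d}{dt}\left(m_iv_i^2w_i+\tfrac23m_i^2w_i^3\right)=-v_i^3,\qquad
\tfrac{d}{dt}\left(m_iv_iw_i|w_i|\right)=m_i|w_i|^3-2v_i^2|w_i|.
$$

For $\epsilon>0$, put

$$
\hat{\mathcal H}=\mathcal H+\sum_i\left[\tfrac12(\partial_i^3U)\left(m_iv_i^2w_i+\tfrac23m_i^2w_i^3\right)-\epsilon m_iv_iw_i|w_i|\right].
$$

Since $Cb_i|w_i|A^2\le b_iw_i^2+O(A^4)$,

$$
\tfrac{d}{dt}\hat{\mathcal H}\le\sum_i\left(-\tfrac12\beta_i|v_i|^3-\epsilon m_i|w_i|^3+2\epsilon v_i^2|w_i|\right)+o(A^3).
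$$

By Young's inequality, this is at most $-cA^3$ for a small fixed $\epsilon$ and large $t$. Also, $\hat{\mathcal H}\asymp A^2>0$ for large $t$. Take $\hat A=\hat{\mathcal H}^{1/2}$. ∎

**Lemma III.4.** *Suppose that $\{x_2=0\}$ is flat. Then, possibly after a reflection, $x_2\ge-CA$ for all large $t$.*

*Proof.* Put $p=x_2-z_2$, so that $\dot p=\beta_2|v_2|z_2$. Flatness gives $|\partial_2U|\le Cx_2^2$ near $\Omega$. Since $x_2^2\le2p^2+2z_2^2$ and $z_2\to0$, for large $t$,

$$
|z_2|\le C_1(p^2+\hat A). \tag{9}
$$

Fix $K>0$. At sufficiently late times, $|p|\le K\hat A$ implies $|z_2|\le2C_1\hat A$ and $|\dot p|\le C_2\hat A^2$, where $C_2$ does not depend on $K$. If $K$ is large, Lemma III.3 shows that $|p|-K\hat A$ has a positive derivative at each of its late zeros. Thus, either $|p|\le K\hat A$ eventually, or $|p|>K\hat A$ eventually.

In the first case, $|x_2|\le CA$. In the second case, reflect so that $p>0$. Whenever $x_2<0$, one has $0<p<|z_2|$, and Eq. (9) gives $|x_2|\le|z_2|\le2C_1\hat A$ for large $t$. ∎

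**Theorem III.5.** *Suppose that $N=2$. A bounded solution of Eq. (2) converges to an equilibrium point whenever $U$ is real analytic on a convex open set that contains the positive limit set of $x$.*

*Proof.* Continue the argument by contradiction. By Lemma III.4, every flat line is a supporting line of $\Omega$. There are at most four such lines, and they cover $\Omega$ by Lemma III.2. Thus, $\Omega$ lies in the boundary of the smallest axis-parallel rectangle that contains it, which may degenerate to a segment. Being connected, $\Omega$ is either an arc or the entire boundary of a nondegenerate rectangle.

Choose coordinates so that $\Omega$ contains a nondegenerate segment of the flat line $\{x_2=0\}$ and $x_2\ge-CA$. Eq. (8) holds on this line. Call an interior point of the segment a *gate* if $\psi\ne0$ there.

If $\Omega$ is an arc, select one gate. Its removal disconnects $\Omega$.

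If $\Omega$ is the boundary of a rectangle, take its bottom side as the segment. Write $U=x_2^kQ$ with $Q(\cdot,0)\not\equiv0$. Since $U$ vanishes on the vertical sides, $Q(\cdot,0)$ vanishes at both ends of the bottom side. Thus, $l=k$, and $\psi=\partial_1Q$ takes both signs on that side. Select two gates at which $\psi$ has opposite signs. Their removal disconnects $\Omega$.

In either case, there is a smooth function $\Theta$ on a neighborhood of $\Omega$ with the following properties:

- It is not constant on $\Omega$.
- It is locally constant away from small neighborhoods of the selected gates.
- Near each selected gate, it depends only on $x_1$, and $\partial_1\Theta$ is zero or has the sign of $\psi$ at that gate.

By Lemma II.3, for large $t$,

$$
\tfrac{d}{dt}\Theta(q)=-\beta_1|v_1|\,\partial_1\Theta(q)\,\psi(x)\,x_2^l\le CA^{l+1}\le CA^3.
$$

The right side is integrable and $\Theta(q)$ is bounded, so $\Theta(q)$ converges. Then $\Theta$ is constant on $\Omega$, which is a contradiction. ∎

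## IV. A Nonconvergent Oscillator with Three Degrees of Freedom

Consider Eq. (2) with

$$
\begin{gathered}
N=3,\qquad (m_1,m_2,m_3)=\left(1,\tfrac12,\tfrac32\right),\qquad\beta_i=1,\qquad b_i=0,\\
U(x)=(x_2+x_3)^3\left(\tfrac1{12}+x_1(x_2-x_3)-x_1^2(x_2+x_3)\right).
\end{gathered} \tag{10}
$$

The idea is as follows. The first mass vibrates and weakly shakes the other two, which creep toward zero. The ratio of their creep rates depends on $x_1$. In turn, the ratio $x_2/x_3$ steers the drift of $x_1$. The potential is chosen so that this feedback is asymptotically a rotation.

Define

$$
u=x_1,\quad\sigma=x_2+x_3,\quad\rho=\frac{x_2-x_3}{\sigma},\quad\theta=(u,\rho,\sigma),\quad\kappa=3\rho-8u,\quad Z=u+\mathrm i\left(u-\frac\rho2\right).
$$

Subscripts of $U$ denote partial derivatives with respect to $x$. The indices $j,n$ range over $\{2,3\}$, and an upper sign refers to $j=2$. All derivatives of $U$ are polynomials in $\theta$, and

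$$
\begin{gathered}
U_1=\sigma^4(\rho-2u),\qquad U_j=\tfrac14\sigma^2+O(\sigma^3),\\
U_{11}=-2\sigma^4,\qquad U_{1j}=\sigma^3(\kappa\pm1),\qquad U_{jn}=O(\sigma).
\end{gathered} \tag{11}
$$

For a constant $a>0$, substitute $(v_1,w_1)=a(V_1,W_1)$ and $(v_j,w_j)=a\sigma^3(V_j,W_j)$. Eq. (4), together with $z_i=-U_i-m_iw_i$, gives

$$
\begin{aligned}
\dot u&=aV_1,\qquad\dot\rho=a\sigma^2\big((1-\rho)V_2-(1+\rho)V_3\big),\qquad\dot\sigma=a\sigma^3(V_2+V_3),\\
\dot V_1&=W_1,\\
\dot W_1&=-(1+U_{11})V_1-\sigma^3\textstyle\sum_nU_{1n}V_n-(U_1+aW_1)|V_1|,\\
\dot V_j&=W_j-3a\sigma^2(V_2+V_3)V_j,\\
m_j\dot W_j&=-V_j-(\kappa\pm1)V_1-\textstyle\sum_nU_{jn}V_n-(U_j+m_ja\sigma^3W_j)|V_j|-3m_ja\sigma^2(V_2+V_3)W_j.
\end{aligned} \tag{12}
$$

This system is equivalent to Eq. (2) for $a,\sigma>0$, and it is defined for all real $a$ and $\sigma$.

Let $\mathcal K=\{\theta:\sigma=0,\ |Z|\le\frac1{10}\}$. Since $\kappa=-2\operatorname{Re}Z-6\operatorname{Im}Z$, one has $|\kappa|<\frac23$ on $\mathcal K$. For $a=0$ and $\theta\in\mathcal K$, Eq. (12) has the periodic solution

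$$
V_1=\cos t,\qquad V_j=-2(1\pm\kappa)\cos t,\qquad W=\dot V. \tag{13}
$$

Write $\zeta=(V_2,\sqrt{m_2}\,W_2,V_3,\sqrt{m_3}\,W_3)$. Start near this solution with $V_1=1$, $W_1=0$, and data $(\theta,a,\zeta)$. Let $T$ be the zero of $W_1$ near $2\pi$. Define the return map by

$$
r=V_1(T),\qquad\theta'=\theta(T),\qquad a'=ra,\qquad\zeta'=\zeta(T)/r=:F(\theta,a,\zeta).
$$

The zeros of the $V_i$ in Eq. (13) are simple. By Lemma A.3 and the implicit function theorem, $T$, $r$, $\theta'$, and $F$ are $C^2$. Moreover, $\theta'=\theta$ when $a=0$.

When $\sigma=0$, the pair $(V_1,W_1)$ obeys $\dot V_1=W_1$, $\dot W_1=-V_1-a|V_1|W_1$. Then $T$, $r$, and $\theta'$ do not depend on $\zeta$. Since $\frac{d}{dt}(V_1^2+W_1^2)=-2a|V_1|W_1^2$ and $\int_0^{2\pi}|\cos t|\sin^2t\,dt=\frac43$,

$$
r=1-\tfrac43a+O(a^2),\qquad\partial_\zeta F=r^{-1}e^{T\mathcal J}\qquad(\sigma=0). \tag{14}
$$

Here, $\mathcal J$ is the constant skew-symmetric matrix that generates the free rotations with frequencies $\sqrt2$ and $\sqrt{2/3}$.

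**Lemma IV.1.** *For $\theta$ near $\mathcal K$, the map $F(\theta,0,\cdot)$ has a locally unique fixed point $\zeta_*(\theta)$ of class $C^2$, and $r(\theta,0,\zeta_*)=1$. Put $L(\theta)=\partial_\zeta F(\theta,0,\zeta_*)$. Then $I-L$ is invertible, and there is a $C^1$ matrix $P(\theta)$, equal to $I$ when $\sigma=0$, such that $R=PLP^{-1}$ is orthogonal.*

*Proof.* On $\mathcal K$, Eq. (13) provides a fixed point with $L=e^{2\pi\mathcal J}$. The four eigenvalues of this matrix are distinct and nonreal. The implicit function theorem gives $\zeta_*$.

The rest is the usual argument for reversible systems [10]. For $a=0$, $\dot V=W$, while $\dot W$ does not depend on $W$ and is positively homogeneous of degree one in $V$. Let $S=\operatorname{diag}(1,-1,1,-1)$. Reversing a solution in time and dividing it by $r$ gives, with $\theta$ and $a=0$ suppressed,

$$
F(SF(\zeta))=S\zeta,\qquad r(SF(\zeta))\,r(\zeta)=1.
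$$

On $\mathcal K$, $S\zeta_*=\zeta_*$, and local uniqueness extends this equality to nearby $\theta$. Hence, $r(\zeta_*)=1$ and $L^{-1}=SLS$.

The spectrum of $L$ is therefore invariant under $\lambda\mapsto1/\bar\lambda$. Exactly one eigenvalue lies near each eigenvalue of $e^{2\pi\mathcal J}$, so all four lie on the unit circle. The real and imaginary parts of the corresponding $C^1$ eigenvectors provide $P$. ∎

**Lemma IV.2.** *There is a $C^1$ function $\eta_*$ such that, in the coordinate $\chi$ defined by*

$$
\zeta=\zeta_*(\theta)+a\left(\eta_*(\theta)+P(\theta)^{-1}\chi\right),
$$

*the return map satisfies*

$$
\chi'=R(\theta)\chi+aY(\theta,a,\chi). \tag{15}
$$

*Here, $Y$ is continuous for $\theta$ near $\mathcal K$, $\chi$ in any given ball, and small $|a|$. Moreover, there is $K>0$ such that $\langle Y,R\chi\rangle>0$ whenever $|\chi|=K$, $|Z|\le\frac1{10}$, and $a,\sigma$ are sufficiently small.*

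*Proof.* First, put $\zeta=\zeta_*(\theta)+a\eta$. Then

$$
\eta'=\frac{F(\theta,a,\zeta_*(\theta)+a\eta)-\zeta_*(\theta')}{ar}.
$$

The numerator is $C^2$ and vanishes at $a=0$, so $\eta'$ extends to a $C^1$ function. At $a=0$, it equals $L(\theta)\eta+f(\theta)$ for some $C^1$ function $f$. Take $\eta_*=(I-L)^{-1}f$. Then $\chi'$ is $C^1$ and equals $R\chi$ at $a=0$, which proves Eq. (15).

For $\sigma=0$, Eq. (14) gives $\chi'=r^{-2}e^{T\mathcal J}\chi+aY(\theta,a,0)$. Compare the first-order terms in $a$ of $|\chi'|^2$ in this formula and in Eq. (15). For $\theta\in\mathcal K$, the result is

$$
\langle Y(\theta,0,\chi),R\chi\rangle=\tfrac83|\chi|^2+\langle Y(\theta,0,0),R\chi\rangle.
$$

This is positive on a sufficiently large sphere $|\chi|=K$. Continuity and compactness complete the proof. ∎

**Lemma IV.3.** *Fix any $K>0$. There are $\sigma_0,C_1>0$ such that, if $|\chi|\le K$, $|Z|\le\frac1{10}$, $0<\sigma\le\sigma_0$, and $0<a\le\sigma^6$, then*

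$$
a'=a-\left(\tfrac43+O(\sigma)\right)a^2,\qquad\sigma'=\sigma-(4+O(\sigma))\,a\sigma^5, \tag{16}
$$

$$
\left|Z'(\sigma')^{-2\mathrm i}-Z\sigma^{-2\mathrm i}\right|\le C_1(\sigma-\sigma'). \tag{17}
$$

*Proof.* At $(\theta,0,\zeta_*)$, Lemma IV.1 and Eq. (14) give $r=1$, $\partial_ar=-\frac43+O(\sigma)$, and $\partial_\zeta r=O(\sigma)$. Since $\zeta-\zeta_*=O(a)$, Taylor's formula gives the estimate for $a'$.

Let $\Delta$ denote the increment over one return. During the return, $\theta$ varies by $O(a)$ and $\sigma$ varies by $O(a\sigma^3)$. Also, $T=2\pi+O(\sigma)$, and Eq. (13) holds with errors $O(\sigma)$. The computation in Lemma II.3 gives

$$
\tfrac{d}{dt}\left(x_i+U_i+m_iw_i+\tfrac12m_iv_i|v_i|\right)=-|v_i|U_i. \tag{18}
$$

Here, $\Delta w_1=0$. Moreover, $\Delta w_j=O(a^2)$, because $a'-a=O(a^2)$, $\theta'-\theta=O(a)$, and $\zeta'-\zeta=O(a)$. Finally, $\Delta(\nabla U)=\nabla^2U\,\Delta x+O(a^2)$.

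Put $\varepsilon=4a\sigma^4$. Integrating Eq. (18), and using Eq. (11) and $a\le\sigma^6$, gives

$$
\begin{aligned}
\big((I+\nabla^2U)\Delta x\big)_1&=\varepsilon(2u-\rho)+O(\varepsilon\sigma),\\
\big((I+\nabla^2U)\Delta x\big)_j&=-\tfrac12\varepsilon\sigma(1\pm\kappa)+O(\varepsilon\sigma^2).
\end{aligned}
$$

Eq. (11) now yields, in turn, $\Delta x=O(\varepsilon)$, $\Delta x_j=O(\varepsilon\sigma)$, and $\nabla^2U\,\Delta x=O(\varepsilon\sigma^2)$. Thus, the Hessian can be dropped from both equations. Since $\rho-\kappa=8u-2\rho$,

$$
\Delta\log\sigma=-\varepsilon+O(\varepsilon\sigma),\qquad
\Delta u=\varepsilon(2u-\rho)+O(\varepsilon\sigma),\qquad
\Delta\rho=\varepsilon(8u-2\rho)+O(\varepsilon\sigma).
$$

The first equality completes Eq. (16). The other two say that $\Delta Z=-2\mathrm i\varepsilon Z+O(\varepsilon\sigma)$. Therefore, $\Delta(Z\sigma^{-2\mathrm i})=O(\varepsilon\sigma)$, which is Eq. (17). ∎

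**Theorem IV.4.** *The system given by Eqs. (2) and (10) has a bounded solution such that $x_2,x_3,z,v\to0$ and, for some $\alpha>0$ and $\varphi\in\mathbb R$,*

$$
x_1(t)=\alpha\cos\left(\tfrac12\log\log t+\varphi\right)+o(1),\qquad x_2(t)+x_3(t)\sim(12\log t)^{-1/4}. \tag{19}
$$

*Its positive limit set is a nondegenerate segment of equilibrium points.*

*Proof.* Take $K$ from Lemma IV.2. Choose $\sigma_0$ so small that Lemmas IV.2 and IV.3 apply and $C_1\sigma_0<\frac1{20}$. Define

$$
\mathcal S=\left\{(\theta,a):0<\sigma\le\sigma_0,\ \ 0<a\le\sigma^6,\ \ |Z|+C_1\sigma\le\tfrac1{10}\right\}.
$$

For small $\sigma_0$, Eq. (16) gives $a'/a\le1-a\le(\sigma'/\sigma)^6$. Together with Eq. (17), this shows that $(\theta',a')\in\mathcal S$ whenever $(\theta,a)\in\mathcal S$ and $|\chi|\le K$. Fix $(\theta_0,a_0)\in\mathcal S$ with $|Z_0|=\frac1{20}$.

An orbit that remains in $|\chi|\le K$ will be obtained by a fixed-point version of Ważewski's method [11]. Let $\mathcal B$ be the set of sequences $(\chi_k)_{k\ge0}$ with $|\chi_k|\le K$. It is convex, and it is compact in the product topology.

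Given such a sequence, define $(\theta_{k+1},a_{k+1},\chi_k')$ recursively as the image of $(\theta_k,a_k,\chi_k)$ under the return map. Put $R_k=R(\theta_k)$, and let $\Pi$ be the nearest-point projection onto $\{|\chi|\le K\}$. The map

$$
(\chi_k)_k\longmapsto\Big(\Pi\big(\chi_k+R_k^{-1}(\chi_{k+1}-\chi_k')\big)\Big)_k
$$

is a continuous map of $\mathcal B$ into itself. By the Schauder–Tychonoff theorem, it has a fixed point.

At this fixed point, $\chi_{k+1}-\chi_k'=\nu_kR_k\chi_k$, where $\nu_k\ge0$, and $\nu_k=0$ if $|\chi_k|<K$. If $|\chi_k|=K$, Lemma IV.2 gives the contradiction

$$
K^2\ge\langle\chi_{k+1},R_k\chi_k\rangle=(1+\nu_k)K^2+a_k\langle Y,R_k\chi_k\rangle>K^2.
$$

Thus, $\chi_{k+1}=\chi_k'$ for all $k$. The sequence is an orbit of the return map and defines a solution of Eq. (2). Denote its return times by $t_k$.

By Eq. (16),

$$
a_{k+1}^{-1}-a_k^{-1}=\tfrac43+O(\sigma_k),\qquad\sigma_{k+1}^{-4}-\sigma_k^{-4}=(16+O(\sigma_k))\,a_k.
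$$

Hence, $\sum a_k=\infty$ and $\sigma_k\to0$. It follows that $a_k\sim3/(4k)$, $\sigma_k^{-4}\sim12\log k$, and $t_k\sim2\pi k$.

By Eq. (17), $Z_k\sigma_k^{-2\mathrm i}$ has a limit $Z_\infty$ with $|Z_\infty|\ge\frac1{20}-C_1\sigma_0>0$. Therefore,

$$
x_1(t_k)=\operatorname{Re}\left(Z_\infty\,e^{-\frac{\mathrm i}2\log(12\log t_k)}\right)+o(1).
$$

Between consecutive returns, $v$, $w$, and the variation of $x$ are $O(a_k)$. This proves Eq. (19). Since $\rho$ is bounded, $x_2,x_3\to0$, and then $z_i=-U_i-m_iw_i\to0$. ∎

*Remark.* For small $\sigma_0$, the solution stays in $|x|<1$. It is therefore also a solution for the radially unbounded potential $U+\max(|x|^2-1,0)^4$, which is polynomial in that ball. Adding uncoupled coordinates at rest gives examples for every $N>3$.

Ref. [1] permits locally Lipschitz damping forces that vanish at rest and do no positive work. One such force makes the nonconvergent behavior persist under perturbations of the initial condition.

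**Proposition IV.5.** *In the system given by Eqs. (2) and (10), add the force $-\mu m_j|v_1|v_j$ to the equation for $m_j\dot v_j$, $j=2,3$. If $\mu$ is sufficiently large, the conclusions of Theorem IV.4 hold on a nonempty open set of initial conditions.*

*Proof.* Define $w_i=-(U_i+z_i)/m_i$. The only change in Eq. (12) is the term $-\mu a|V_1|V_j$ in $\dot V_j$. It vanishes at $a=0$ and adds $O(a^3)$ to Eq. (18). Thus, Lemma IV.1, Eq. (15), and Lemma IV.3 hold with the same proofs.

When $\sigma=0$, the difference $\tilde\zeta$ of two solutions with the same initial $(\theta,a)$ satisfies

$$
\tfrac{d}{dt}|\tilde\zeta|^2=-2\mu a|V_1|\left(\tilde V_2^2+\tilde V_3^2\right).
$$

Along the free rotation, $\int_0^{2\pi}|\cos t|(\tilde V_2^2+\tilde V_3^2)\,dt\ge c_0|\tilde\zeta(0)|^2$ for an absolute constant $c_0>0$. At $a=\sigma=0$, the computation in Lemma IV.2 now gives

$$
\langle Y,R\chi\rangle\le\left(\tfrac83-c_0\mu\right)|\chi|^2+C|\chi|.
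$$

Fix $\mu>8/(3c_0)$, and choose $K$ so that the right side is negative for $K/2\le|\chi|\le K$. By Eq. (15) and continuity, $|\chi|\le K$ implies $|\chi'|\le K$ when $\sigma_0$ is small.

The asymptotic part of the proof of Theorem IV.4 then applies to all data with $(\theta,a)\in\mathcal S$, $|Z|>C_1\sigma_0$, and $|\chi|\le K$. These data contain an open subset of the section $w_1=0$, which is transversal to the flow. ∎

## V. Conclusions and Future Work

For the Dahl oscillators in Eq. (2), analyticity of the potential guarantees convergence of all bounded solutions, for all admissible parameters, if and only if $N\le2$. In every dimension, the velocities of a bounded solution tend to zero and its hysteretic forces converge. From three degrees of freedom onward, the displacements need not converge.

Three questions remain open. The first is whether nonconvergence can occur on a set of positive measure without the additional force of Proposition IV.5. The second is whether Theorem III.5 extends to general Bouc–Wen elements. The third concerns potentials that are both radially unbounded and analytic on all of $\mathbb R^3$, which the example does not cover.

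## Appendix A. Conventions and Auxiliary Results

From Section II onward, $c$ and $C$ denote positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$, and $f\sim g$ means $f/g\to1$. In Sections II and III, constants may depend on the fixed solution. In Section IV, they are uniform over the stated sets of data. The Euclidean norm is $|\cdot|$, and $\sigma^{\mathrm is}=e^{\mathrm is\log\sigma}$.

Two classical facts are used; see Refs. [4] and [12].

**Fact A.1** (Łojasiewicz). *If $U$ is real analytic near $x^*$, then $|U(x)-U(x^*)|^\vartheta\le C|\nabla U(x)|$ near $x^*$ for some $\vartheta\in[\frac12,1)$.*

**Fact A.2.** *Suppose that $U\not\equiv0$ is real analytic on a connected open subset of $\mathbb R^2$. Outside a discrete set, its zero set is a countable union of analytic arcs. Near each point of these arcs, $U=\pm\varrho^k$ for an integer $k\ge1$ and an analytic function $\varrho$ with $\nabla\varrho\ne0$.*

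The second fact follows from factorization of analytic germs, since a reduced plane curve has isolated singular points.

**Lemma A.3.** *Suppose that $f_0,\dots,f_p$ are smooth vector fields on $\mathbb R^d$, where $p\le d$. Consider a solution of*

$$
\dot X=f_0(X)+\sum_{i=1}^p|X_i|f_i(X)
$$

*on $[0,T]$ along which $X_1,\dots,X_p$ have only simple zeros, none at $0$ or $T$. Then the flow $X(t,y)$ is $C^2$ near $(T,X(0))$. Zeros of different components may coincide.*

*Proof.* The field is locally Lipschitz, so $y\mapsto X(\cdot,y)$ is locally Lipschitz into $C^1[0,T]$. The zeros $t_{ik}(y)$ of $X_i$ therefore persist and remain simple.

The field is smooth near $X(t,y)$ for all but finitely many $t$. By dominated convergence and Gronwall's inequality, $\Psi=\partial_yX$ exists and satisfies

$$
\dot\Psi=\mathcal A\Psi,\qquad\mathcal A=\partial f_0+\sum_i\operatorname{sgn}(X_i)\,\partial(X_if_i).
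$$

The map $y\mapsto\mathcal A(\cdot,y)$ is continuous into $L^1$. Thus, $X$ is $C^1$ in $(t,y)$, and each $t_{ik}$ is $C^1$. Variation of constants gives

$$
\Psi(T,\tilde y)-\Psi(T,y)=\Psi(T,y)\int_0^T\Psi(t,y)^{-1}\big[\mathcal A(t,\tilde y)-\mathcal A(t,y)\big]\Psi(t,\tilde y)\,dt.
$$

Put $\tilde y=y+se$, divide by $s$, and let $s\to0$. The changes of the smooth factors in $\mathcal A$ contribute an integral that is continuous in $y$. The change of $\operatorname{sgn}X_i$ is supported between $t_{ik}(y)$ and $t_{ik}(\tilde y)$. Its contribution to the limit of the integral is a sum of terms

$$
\pm2\,\partial_et_{ik}(y)\,\big[\Psi^{-1}\,\partial(X_if_i)\,\Psi\big](t_{ik}(y),y),
$$

which are also continuous in $y$. Each sign function occurs in its own summand, so coincident zeros do not affect this computation. Hence, $X(T,\cdot)$ is $C^2$. The field is smooth near $X(T)$, which gives joint regularity in $(t,y)$. ∎
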